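\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\thetaa}{\boldsymbol{\theta}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\taut}{\tilde{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{DFORD Revisited: A Perceptron Proof of Logarithmic Regret\\
for Ordinal Regression with Directional Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $\mathcal{O}(\log T)$ expected regret
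bound for DFORD, the online ordinal regression algorithm of Manwani, Elamparithy
and Taneja. We square the update rule, as in the convergence proof for the
Perceptron. The expected cross term gives the learner's hinge loss, and the
squared norms telescope. The proof needs no convexity, no bound on the iterates
and no distance to a comparator. It lowers the constant in the bound from $16$ to
$6$, and it applies unchanged to the kernel algorithm without truncation. With
truncation, we show that the originally stated bound is false, and we prove a
corrected one.
\end{abstract}

\section{Introduction}

In ordinal regression, an example is to be assigned one of $K$ ordered labels,
such as a rating or a grade of severity. A threshold model does so by computing a
real score and comparing it with $K-1$ thresholds. When the true labels are
revealed, the Perceptron-like algorithm PRank \citep{crammer} learns such a model
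online.

\citet{dford} study a weaker form of supervision, called \textbf{directional
feedback}. The learner announces a label and is told only whether the true label
is larger. Their algorithm DFORD announces a random label and makes an
importance-weighted update. Their main result (Theorem~2 of their paper) says that
the expected regret of DFORD-Linear over $T$ rounds is at most
\begin{equation}\label{eq:original}
\frac{16K^2(R^2+1)\ln K\ln T}{\lambda\gamma}.
\end{equation}
Here $R$ bounds the norm of the examples, $\lambda$ is the regularization
parameter and $\gamma$ is the exploration rate. Their Theorem~3 states the same
bound for DFORD-Kernel.

Our starting point is that the hinge loss in these theorems has zero margin. It
is therefore equal to minus the inner product of the current parameter vector
with the expected update direction. That inner product appears as soon as the
update rule is squared, so the learner's total loss can be bounded directly. We
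make the following contributions.
\begin{itemize}
\item We prove the bound (\ref{eq:original}), with $6$ in place of $16$, from one
squared identity and a harmonic sum. The whole proof is in
Appendix~\ref{app:main} and quotes no earlier result.
\item The same proof covers DFORD-Kernel without truncation. A few more lines
cover hinge losses with a positive margin.
\item For DFORD-Kernel with truncation, we give a counterexample to
(\ref{eq:original}). We prove a bound that grows linearly with the truncation
parameter, and the counterexample shows that this growth is needed up to a
logarithmic factor.
\end{itemize}

\section{Related Work}

\subsection{Logarithmic Regret for Regularized Losses}
\citet{dford} use the analysis of gradient descent for strongly convex losses
\citep{hazan,pegasos}. It tracks the distance to a comparator and needs a second
moment bound on the gradient of the regularized loss. As this gradient contains
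the iterate, they first bound two moments of the iterates. Their linear and kernel
proofs together use six auxiliary propositions.

We know of no other proof written for DFORD, but two general methods would shorten
theirs. \citet[Appendix~A]{lacoste} bound the iterates by an induction with
Minkowski's inequality, after which the strong convexity argument is still
required. Alternatively, the update can be viewed as regularized dual averaging
\citep{xiao}, or as following the leader on quadratic lower bounds of the losses
\citep{shalev,mcmahan}. This can avoid bounding the iterates, and it gives
estimates of the same form as the sum of our inequality (\ref{eq:step}); see
\citet[Theorem~1]{mcmahan}. Written out in full, it needs a linearization of the
loss, a description of the iterates as minimizers, a lemma comparing these
minimizers with the comparator, and a stability estimate. We replace these four
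steps by the expansion of one square. Thus our claim is a simpler derivation, and
not a new type of regret inequality.

Every one of these routes, including ours, needs a second moment bound for the
importance weights. The reduction of that bound to a harmonic sum is due to
\citet[Proposition~1]{dford}. We prove it again without their case distinction
and without computing the normalizing constant.

\subsection{Perceptron Arguments}
Expanding the squared norm of the weight vector goes back to \citet{novikoff}.
\citet{gentile} analyze the Perceptron through the hinge loss with zero margin,
and \citet{banditron} carry the Perceptron argument over to importance-weighted
updates. It is also well known that the step size $1/(\lambda t)$ makes the
iterate a rescaled sum of the updates \citep{pegasos,dford}. The calculation
closest to ours is that of \citet[Proposition~1]{panagio}. They square the
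rescaled Pegasos update and bound the cross term by the update condition, which
gives a bound on the norm of the iterate. We keep the cross term and weight the
rounds so that the regularized loss is bounded by a telescoping sum.

\section{Preliminaries}

\paragraph{Linear and Kernel Models}
The labels are $[K]=\{1,\ldots,K\}$ with $K\ge2$. A model is a pair
$\uu=(f,\thetaa)\in\HH\times\R^{K-1}$, where $\HH$ is a real Hilbert space and
$\|\uu\|^2=\|f\|^2+\|\thetaa\|^2$. The score of an example $\xx$ is
$f(\xx)=\ip{f}{\phi(\xx)}$. In the linear case, $\HH=\R^d$, $\phi(\xx)=\xx$, and
we write $\ww$ for $f$. In the kernel case, $\HH$ is the reproducing kernel
Hilbert space of a kernel $k$ and $\phi(\xx)=k(\xx,\cdot)$. The model outputs the
label $\min\{i\in[K]:f(\xx)\le\theta_i\}$, with the convention $\theta_K=\infty$.

\paragraph{Loss Function}
Fix any sequence $(\xx^1,y^1),\ldots,(\xx^T,y^T)$ with $\|\phi(\xx^t)\|\le R$. For
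$i\in[K-1]$, let $z_i^t=1$ if $i<y^t$ and $z_i^t=-1$ otherwise. With
$\mathbf{e}_i$ the $i$th unit vector of $\R^{K-1}$, put
\[
\av_i^t=z_i^t\,(\phi(\xx^t),-\mathbf{e}_i),\qquad\text{so that}\qquad
\ip{\uu}{\av_i^t}=z_i^t(f(\xx^t)-\theta_i),\qquad \|\av_i^t\|^2\le R^2+1 .
\]
Let $\lambda>0$ and $[c]_+=\max(0,c)$. The regularized hinge loss
$L^H_{reg}(\uu,\xx^t,y^t)$ of \citet{dford} is
\[
L_t(\uu)=\frac{\lambda}{2}\|\uu\|^2+\sum_{i=1}^{K-1}\big[-\ip{\uu}{\av_i^t}\big]_+ .
\]

\paragraph{Expected Regret}
Let $\uu^t=(f^t,\thetaa^t)$ be the learner's model in round $t$. The expected
regret against $\uu$ is $\Ex\sum_{t=1}^T(L_t(\uu^t)-L_t(\uu))$, where the
expectation is over the learner's random choices. We write $\Ex_t$ for the
expectation conditioned on the choices made before round $t$.

\section{Directional Feedback}

\subsection{Exploration of Labels}
Let $\hat y^t$ be the label that $\uu^t$ outputs on $\xx^t$, and let
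$\gamma\in(0,1]$. DFORD announces a label $\yt^t\in[K]$ drawn from
\begin{equation}\label{eq:P}
P^t(i)=(1-\gamma)\,\I[i=\hat y^t]+\gamma\,\frac{q_i^t}{Z^t},\qquad
q_i^t=1+\max\{\hat y^t,K-\hat y^t\}-|i-\hat y^t|,\qquad
Z^t=\sum_{i=1}^Kq_i^t .
\end{equation}

\subsection{Importance-Weighted Update Direction}
The feedback $\I[\yt^t<y^t]$ reveals $z_i^t$ for $i=\yt^t$. Hence the learner can
tell whether $\yt^t$ belongs to the set of violated thresholds
\[
M^t=\{i\in[K-1]:\ip{\uu^t}{\av_i^t}\le0\}.
\]
The update coefficient and the update direction are
\begin{equation}\label{eq:v}
\taut^t=\frac{z_i^t}{P^t(i)},\qquad \vv^t=\frac{\av_i^t}{P^t(i)}
\qquad\text{if }\yt^t=i\in M^t,
\end{equation}
and both are zero if $\yt^t\notin M^t$.

\section{DFORD-Linear}

DFORD-Linear \citep[Algorithm~1]{dford} starts from $\uu^1=\uu^2=\zero$. For
$t=2,\ldots,T$ it takes $\eta_t=1/(\lambda t)$ and sets
\[
\ww^{t+1}=(1-\eta_t\lambda)\ww^t+\eta_t\taut^t\xx^t,\qquad
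\theta_i^{t+1}=(1-\eta_t\lambda)\theta_i^t-\eta_t\taut^t\,\I[i=\yt^t],
\quad i\in[K-1].
\]
After multiplication by $t$, these two rules read
\begin{equation}\label{eq:update}
t\,\uu^{t+1}=(t-1)\,\uu^t+\vv^t/\lambda .
\end{equation}

\begin{theorem}[Regret Bound for DFORD-Linear]\label{thm:linear}
Suppose that $\|\xx^t\|\le R$ for all $t\in[T]$. Then, for every
$\uu=(\ww,\thetaa)$, DFORD-Linear satisfies
\begin{equation}\label{eq:main}
\Ex\sum_{t=1}^T\big(L_t(\uu^t)-L_t(\uu)\big)\;\le\;\Ex\sum_{t=1}^TL_t(\uu^t)
\;\le\;\frac{6K^2(R^2+1)\ln K\ln T}{\lambda\gamma}.
\end{equation}
\end{theorem}

This implies (\ref{eq:original}). The appendix of \citet{dford}, unlike their
pseudocode, also makes an update in round~$1$. Our proof gives
(\ref{eq:original}) under that convention as well.

\paragraph{Hinge Loss with a Margin}
Since $L_t\ge0$ and $L_t(\zero)=0$, the best comparator is always $\zero$. So
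nothing is lost in the first inequality of (\ref{eq:main}). With a positive margin
the comparator does matter, but the argument still works.

\begin{proposition}\label{prop:margin}
Let $\rho\ge0$. Replace $\ip{\cdot}{\av_i^t}$ by $\ip{\cdot}{\av_i^t}-\rho$ in the
definitions of $L_t$ and $M^t$. Then the expected regret against any $\uu$ is at
most the right-hand side of (\ref{eq:main}) plus $\rho(K-1)$.
\end{proposition}

\section{Kernel DFORD}

Without truncation, DFORD-Kernel uses
$f^{t+1}=(1-\eta_t\lambda)f^t+\eta_t\taut^tk(\xx^t,\cdot)$ and updates the
thresholds as before. This is again (\ref{eq:update}).

\begin{theorem}[Regret Bound for DFORD-Kernel]\label{thm:kernel}
Suppose that $k(\xx^t,\xx^t)\le R^2$ for all $t\in[T]$. Then DFORD-Kernel without
truncation satisfies (\ref{eq:main}) for every $\uu\in\HH\times\R^{K-1}$.
\end{theorem}

\subsection{Truncation}
To save memory, Algorithm~2 of \citet{dford} discards old examples, following
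\citet{kivinen}. For an integer $\delta\ge0$, it keeps the threshold update and
sets
\[
f^{t+1}=\frac{1}{\lambda t}\sum_{s=\max(2,t-\delta)}^{t}\taut^s\,k(\xx^s,\cdot).
\]
Their Theorem~3 asserts (\ref{eq:original}) with no condition on $\delta$. Its
proof treats each update as an exact stochastic gradient step, which is valid only
while no term is discarded. Theorem~\ref{thm:kernel} covers that case. In general
the bound has to depend on $\delta$.

\begin{theorem}[Regret with Truncation]\label{thm:trunc}
Consider DFORD-Kernel with truncation parameter $\delta$, on examples with
$k(\xx^t,\xx^t)\le R^2$.
\begin{enumerate}
\item The expected regret against any $\uu$ is at most
$6K^2\big(3(\delta+1)R^2+1\big)\ln K\ln T/(\lambda\gamma)$.
\item Let $K=2$, $\gamma=1/2$ and $k(x,x')=xx'$ on $\R$. For arbitrarily large
$\delta$, there are a radius $R$ and a sequence of length $T\le\delta^2$ on which
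the expected regret against $\zero$ is at least $10^{-5}\delta(R^2+1)/\lambda$.
\end{enumerate}
\end{theorem}

In the setting of part~2, (\ref{eq:original}) is at most
$256(R^2+1)\ln\delta/\lambda$. It is therefore violated for large $\delta$.

\section{Conclusion}
We derived the logarithmic regret bound for DFORD by squaring its update rule. One
argument serves for linear and kernel models and gives a smaller constant.
Truncation breaks the identity on which the argument rests. The regret then
remains logarithmic in $T$, but its coefficient must grow with the length of the
window.

\appendix
\section{PROOFS}

\subsection{Proof of Theorems \ref{thm:linear} and \ref{thm:kernel}}\label{app:main}

The first inequality in (\ref{eq:main}) holds because $L_t\ge0$. For the second,
we use $\sum_{j=1}^{n-1}\frac1j\le2\ln n$, which follows from
$\frac1j\le\frac{2}{j+1}\le2\ln\frac{j+1}{j}$.

\paragraph{The weights.}
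The numbers $q_i^t$ in (\ref{eq:P}) are integers between $1$ and $K+1$, and no
value occurs more than twice. Therefore
\begin{equation}\label{eq:V}
\sum_{i=1}^{K-1}\frac{1}{P^t(i)}
\le\frac{Z^t}{\gamma}\sum_{i=1}^{K-1}\frac{1}{q_i^t}
\le\frac{K(K+1)}{\gamma}\sum_{j=1}^{K-1}\frac2j
\le\frac{6K^2\ln K}{\gamma}=:V .
\end{equation}
Averaging over $\yt^t\sim P^t$ in (\ref{eq:v}) now gives
\begin{equation}\label{eq:moments}
\Ex_t\ip{\uu^t}{\vv^t}=\sum_{i\in M^t}\ip{\uu^t}{\av_i^t}
=\frac{\lambda}{2}\|\uu^t\|^2-L_t(\uu^t),
\qquad
\Ex_t\|\vv^t\|^2=\sum_{i\in M^t}\frac{\|\av_i^t\|^2}{P^t(i)}\le(R^2+1)V .
\end{equation}

\paragraph{The square.}
For $t\ge2$, squaring (\ref{eq:update}) gives
\[
t^2\|\uu^{t+1}\|^2=(t-1)^2\|\uu^t\|^2+\frac{2(t-1)}{\lambda}\ip{\uu^t}{\vv^t}
+\frac{\|\vv^t\|^2}{\lambda^2}.
\]
Multiply by $\frac{\lambda}{2(t-1)}$ and use $\frac{t^2}{t-1}\ge t+1$. With
$\Phi_t=\frac{\lambda t}{2}\|\uu^t\|^2$, the result is
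\begin{equation}\label{eq:step}
\frac{\lambda}{2}\|\uu^t\|^2-\ip{\uu^t}{\vv^t}
\;\le\;\Phi_t-\Phi_{t+1}+\frac{\|\vv^t\|^2}{2\lambda(t-1)} .
\end{equation}
By (\ref{eq:moments}), the left-hand side has expectation $\Ex L_t(\uu^t)$. Sum
over $t=2,\ldots,T$. Since $L_1(\uu^1)=0$ and $\Phi_2=0\le\Phi_{T+1}$, we obtain
\[
\Ex\sum_{t=1}^TL_t(\uu^t)\le\frac{(R^2+1)V}{2\lambda}\sum_{t=2}^T\frac{1}{t-1}
\le\frac{(R^2+1)V\ln T}{\lambda}.
\]
This is (\ref{eq:main}). \qed

\paragraph{Remark.}
If (\ref{eq:update}) is also applied in round~$1$, then $\uu^2=\vv^1/\lambda$, and
the last display gains the term $\Ex\Phi_2\le(R^2+1)V/\lambda$. For $T\ge2$ we
have $6(1+\ln T)\le16\ln T$, and for $T=1$ the learner's loss is $L_1(\zero)=0$.
So (\ref{eq:original}) holds in this case too.

\subsection{Proof of Proposition \ref{prop:margin}}

Put $\vv^1=\zero$ and $Q_t(\uu)=\frac{\lambda}{2}\|\uu\|^2-\ip{\uu}{\vv^t}$. For
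$t\ge2$, keep only the hinge terms with $i\in M^t$ and use $[c]_+\ge c$. This
gives $L_t(\uu)\ge\Ex_tQ_t(\uu)+\rho|M^t|$, with equality at $\uu=\uu^t$. Also
$L_1(\zero)-L_1(\uu)\le\rho(K-1)-Q_1(\uu)$. Hence the expected regret is at most
\[
\rho(K-1)+\Ex\Big[\sum_{t=2}^TQ_t(\uu^t)-\sum_{t=1}^TQ_t(\uu)\Big].
\]
Summing (\ref{eq:update}) gives $\sum_{t=1}^T\vv^t=\lambda T\uu^{T+1}$, so
\[
\sum_{t=1}^TQ_t(\uu)
=\frac{\lambda T}{2}\big(\|\uu-\uu^{T+1}\|^2-\|\uu^{T+1}\|^2\big)\ge-\Phi_{T+1}.
\]
Neither (\ref{eq:step}) nor the bound on $\Ex_t\|\vv^t\|^2$ depends on $\rho$.
They give $\Ex\big[\sum_{t=2}^TQ_t(\uu^t)+\Phi_{T+1}\big]\le(R^2+1)V\ln T/\lambda$,
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:trunc}}

\paragraph{Part 1.}
Equations (\ref{eq:V}) and (\ref{eq:moments}) hold for any current model, and
(\ref{eq:V}) gives $\Ex(\taut^t)^2\le V$. Let $\bv^t$ be the threshold component
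of $\vv^t$, so that $\|\bv^t\|=|\taut^t|$. By (\ref{eq:moments}), for $t\ge2$,
\[
\Ex L_t(\uu^t)=\Ex\Big[\frac{\lambda}{2}\|\thetaa^t\|^2-\ip{\thetaa^t}{\bv^t}\Big]
+\Ex\Big[\frac{\lambda}{2}\|f^t\|^2-\taut^tf^t(\xx^t)\Big].
\]
The thresholds still satisfy $t\thetaa^{t+1}=(t-1)\thetaa^t+\bv^t/\lambda$. So
(\ref{eq:step}) applies to them, and the first terms sum to at most
$V\ln T/\lambda$.

Let $c_t=\min\{1,(\delta+1)/(t-1)\}$. The expansion of $f^t$ has at most
$c_t(t-1)$ terms, so Minkowski's inequality gives
$(\Ex\|f^t\|^2)^{1/2}\le c_tR\sqrt V/\lambda$. By $|f^t(\xx^t)|\le R\|f^t\|$ and
the Cauchy--Schwarz inequality, the second term is at most
\[
\Big(\frac{c_t^2}{2}+c_t\Big)\frac{R^2V}{\lambda}
\le\frac{3(\delta+1)R^2V}{2\lambda(t-1)}.
\]
These sum to at most $3(\delta+1)R^2V\ln T/\lambda$. As $L_1(\uu^1)=0$ and
$L_t(\uu)\ge0$, part~1 follows.

\paragraph{Part 2.}
Take an integer $J\ge30$ and put
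\[
n=10J,\qquad\delta=3n-1,\qquad T=4nJ+1\le\delta^2,\qquad r=\sqrt T,\qquad R=25r .
\]
Let $(x^1,y^1)=(0,1)$. Split rounds $2,\ldots,T$ into $J$ periods, each made of
four blocks of $n$ rounds. Present $(x^t,y^t)=(25r,2)$ in blocks 1 and 2, and
$(x^t,y^t)=(6r,1)$ in blocks 3 and 4.

Let $S_t=\lambda(t-1)(f^t(x^t)-\theta_1^t)$. By (\ref{eq:P}), $P^t(1)=5/6$ if
$S_t\le0$, and $P^t(1)=1/5$ if $S_t>0$. A nonzero $\taut^t$ requires $\yt^t=1$.
When $\yt^t=1$, the possibilities are as follows.
\begin{itemize}
\item If $y^t=2$ and $S_t\le0$, then $\taut^t=6/5$ and $\taut^tx^t=30r$. We call
this an \emph{up-step}.
\item If $y^t=1$ and $S_t>0$, then $\taut^t=-5$ and $\taut^tx^t=-30r$. We call
this a \emph{down-step}.
\item Otherwise $\taut^t=0$, except in the case $y^t=1$, $S_t=0$, which will not
arise below.
\end{itemize}
Let $U_t$ and $D_t$ count the up-steps and down-steps before round $t$; both are
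zero for all integers $t\le2$. Put $A_t=U_t-D_t$ and $B_t=\frac65U_t-5D_t$. As
long as the exceptional case has not arisen,
\[
S_t=30r\,x^t\,(A_t-A_{t-3n})+B_t,\qquad 30r\,x^t\ge180T,\qquad|B_t|\le5T .
\]
So $S_t$ has the sign of $A_t-A_{t-3n}$ when this is nonzero, and $S_t=B_t$
otherwise.

Let $G$ be the event that every block has at least $J$ rounds with $\yt^t=1$.
Since $P^t(1)\ge1/5$ always, the number of such rounds in a block stochastically
dominates a binomial variable $X$ with $n$ trials and mean $2J$. The inequality of
\citet{hoeffding} states that $\Pr(X\le\Ex X-b)\le e^{-2b^2/n}$ for $b>0$. Taking
$b=J$, we get $\Pr(G)\ge1-4Je^{-J/5}\ge1/2$.

We claim that on $G$, in period $j$, the count $A_t$ rises from $0$ to $j$ in
block~1, stays at $j$ in block~2, falls to $0$ in block~3 and stays at $0$ in
block~4. We use induction on $j$, treating the indices $2-4n,\ldots,1$ as
period~$0$.
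\begin{enumerate}
\item \textbf{Block 1.} Round $t-3n$ lies in block~2 of period $j-1$, so
$A_{t-3n}=j-1$. Thus $S_t<0$ when $A_t<j-1$, and $S_t>0$ when $A_t=j$. When
$A_t=j-1$, we have $D_t=j(j-1)/2\ge j-1$, so $U_t\le2D_t$ and $S_t=B_t\le0$. Hence
exactly $j$ up-steps occur.
\item \textbf{Block 2.} Here $A_{t-3n}\le j-1<A_t$, so $S_t>0$ and no step occurs.
\item \textbf{Block 3.} Here $A_{t-3n}=0$, so $S_t>0$ while $A_t>0$. Once $A_t=0$,
we have $U_t=D_t>0$ and $S_t=B_t<0$. Hence exactly $j$ down-steps occur.
\item \textbf{Block 4.} Here $A_{t-3n}\ge0=A_t$ and $B_t<0$, so $S_t<0$ and no
step occurs.
\end{enumerate}
This proves the claim, and shows that the exceptional case does not arise on $G$.

On $G$, for each $m\in[j]$, block~3 of period $j$ contains a round with $A_t=m$.
The hinge loss in that round is
$S_t/(\lambda(t-1))\ge(180m-5)/\lambda\ge175m/\lambda$. All losses are nonnegative
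and $L_t(\zero)=0$, so the expected regret against $\zero$ is at least
\[
\frac12\cdot\frac{175}{\lambda}\sum_{j=1}^J\sum_{m=1}^jm
\ge\frac{175J^3}{12\lambda}.
\]
Finally, $\delta(R^2+1)\le30J(25000J^2+626)\le10^6J^3$, which gives part~2. \qed

\end{document}
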